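\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\F}{\mathcal F}
\newcommand{\La}{\mathcal L}
\newcommand{\Ann}{\mathrm{Ann}}
\newcommand{\res}{\mathbin{\upharpoonright}}

\title{Laws of Public Announcements as Operators:\\ Axiomatization, Representation, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public announcements act as operators on Kripke models. We determine the laws of these operators when the set of agents is finite. First, we give a finite axiomatization of the schematic validities of public announcement logic (PAL), the formulas all of whose substitution instances are valid. It adds one locality axiom to standard principles. This settles van Benthem's axiomatization problem, previously solved for infinitely many agents, for every finite set of agents. The result holds over K, KD, K45, KD45, and S5, with or without (relativized) common knowledge, and comes with an exponential-time decision procedure. The method also gives a complete calculus and decidability for action models without common knowledge. Second, over K, K45, and S5, a finite monoid is isomorphic to a monoid of announcement operators iff it is $\mathcal R$-trivial. Over these classes, the implications between equations that hold for all announcements have no effective axiomatization, and admissibility in PAL is undecidable, even for one agent. Finally, solvability of finite systems of equations with constants is undecidable over K, and over K45 and S5 with at least two agents.
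\end{abstract}

\section{Introduction}
Dynamic epistemic logic describes how knowledge changes when agents receive information. Its basic system is \emph{public announcement logic} (PAL), in which announcing $\varphi$ restricts a model to the states that satisfy $\varphi$ \citep{plaza,del}. \citet{yamada} treats this restriction as an operator $U_\varphi$ and tests a list of algebraic laws against it. Associativity holds for all announcements, while commutativity, idempotence, and absorption do not. He then characterizes the formulas for which several of the failing laws do hold.

In this paper, we ask for \emph{all} the laws. Call a law \emph{unconditional} if it asserts something about arbitrary announcements, as associativity does. Call it \emph{conditional} if it says that announcements satisfying certain equations satisfy another one.

Unconditional laws are not the same as validities of PAL. The formula saying that $p$ is true after it is announced is valid, but it fails when the Moore sentence $p\land\neg\Box_ip$ is substituted for $p$. The laws are the \emph{schematic validities}, the formulas that remain valid under every substitution. The problem of axiomatizing them is due to \citet{vb}. \citet{hhi12} solved it for languages with infinitely many agents. There one can always use an agent who does not occur in the formula to look at any part of the model. With a fixed finite set of agents, which is the usual setting of epistemic logic, no such agent is available, and there are more laws.

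Our first result is that a single axiom accounts for all the additional laws. Write $E\theta$ for ``every agent knows $\theta$'' and $\an\alpha\psi$ for ``$\alpha$ is true, and $\psi$ holds after it is announced.'' The axiom is
\[
\theta\to\bigl(\an{\alpha\land(\theta\to E\theta)}\psi\leftrightarrow\an{\alpha\land\theta\land E\theta}\psi\bigr).
\]
It says that when an announcement cuts the $\theta$-states off from the others, it makes no difference at a $\theta$-state whether the others are kept. Theorem~\ref{thm:axiomatization} proves completeness and decidability in exponential time for every finite set of agents, over K, KD, K45, KD45, and S5. It covers plain PAL and its extensions by common knowledge and by relativized common knowledge. Theorem~\ref{thm:actions} gives a complete calculus and decidability for arbitrary finite action models, in the language without common knowledge.

Conditional laws behave differently. We study them over K, K45, and S5, the classes among the five that are closed under announcements. Since deleted states never return, announcement operators satisfy $xyz=x\Rightarrow xy=x$, where products are read from left to right. Monoids with this property are called \emph{$\mathcal R$-trivial}. Theorem~\ref{thm:representation} shows that there is no other constraint on finite monoids: the multiplication table of any finite $\mathcal R$-trivial monoid is realized by announcements, on all models at once. From this we deduce that the set of conditional laws is $\Pi^0_1$-complete, and so is admissibility of rules in PAL (Theorem~\ref{thm:conditional}). Thus no effective calculus derives exactly the conditional laws, even for one S5 agent. Theorem~\ref{thm:equations} shows that solvability of finite systems of equations with constants is $\Sigma^0_1$-complete, except over single-agent K45 and S5, where it is decidable.

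The closest earlier work is that of \citet{hhi11,hhi12,hhi13}. Besides their axiomatization, they prove decidability results for schematic validity in multi-agent PAL, also with relativized common knowledge. We take from them the idea of letting the truth of a letter depend on the preceding announcements and then realizing this dependence by a substitution. We combine it with the finite canonical models of \citet{kp} and the elimination procedure of \citet{pratt}. The layered construction for Theorem~\ref{thm:representation} is related to the theorem of \citet{stiffler} that finite $\mathcal R$-trivial monoids divide iterated wreath products of the two-element semilattice. Here we need an embedding, and the equations must also hold on models of unintended shape. The semigroup argument for Theorem~\ref{thm:conditional} is a version of that of \citet{gl}. Among static logics, admissibility is decidable for single-agent S5 \citep{rybakov}, while admissibility and unification are undecidable for K with the universal modality \citep{wz}.

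Section~\ref{sec:definitions} fixes the notation. Section~\ref{sec:unconditional} treats unconditional laws, and Section~\ref{sec:conditional} treats conditional laws and equations. Section~\ref{sec:conclusion} lists remaining questions.

\section{Basic definitions}\label{sec:definitions}
Fix a finite set $G\neq\varnothing$ of agents and a countably infinite set of proposition letters.

\begin{definition}
The language $\La_{RC}$ is given by
\[
\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond_i\varphi\mid\an\varphi\varphi\mid\Diamond^*_B(\varphi,\varphi)
\qquad(i\in G,\ \varnothing\ne B\subseteq G).
\]
In $\La_C$, the first argument of $\Diamond_B^*$ must be $\top$. In $\La_{PAL}$, the operators $\Diamond_B^*$ are omitted. The \emph{static} language $\La$ also omits announcements.
\end{definition}
We abbreviate $\Box_i\varphi:=\neg\Diamond_i\neg\varphi$, $\Diamond_B\varphi:=\bigvee_{i\in B}\Diamond_i\varphi$, and $E\varphi:=\bigwedge_{i\in G}\Box_i\varphi$.

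\begin{definition}
Let $M=(W,\{R_i\}_{i\in G},V)$ be a Kripke model, possibly empty. Write $\sem\varphi_M$ for the truth set of $\varphi$ and $M\res X$ for the submodel induced on $X$. Put $U_\varphi(M):=M\res\sem\varphi_M$. A \emph{$B$-path} is a sequence $w_0,\dots,w_k$, with $k\geq0$, whose steps lie in $\bigcup_{i\in B}R_i$. The static connectives have their usual meaning, and:
\begin{enumerate}
\item $M,w\models\an\alpha\psi$ iff $M,w\models\alpha$ and $U_\alpha(M),w\models\psi$.
\item $M,w\models\Diamond_B^*(\beta,\chi)$ iff there is a $B$-path $w=w_0,\dots,w_k$ with $\beta$ true at $w_0,\dots,w_{k-1}$ and $\chi$ true at $w_k$.
\end{enumerate}
\end{definition}
Thus $\neg\Diamond^*_B(\top,\neg\chi)$ is reflexive common knowledge. The binary operator is interdefinable with the relativized common knowledge of \citet{lcc}.

Throughout, $\F$ is one of the frame classes K, KD, K45, KD45, and S5. We write $\models_\F\varphi$ if $\varphi$ is true at all states of all models based on $\F$. Only the initial model is required to be based on $\F$.

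We use the following standard facts \citep{del,hm}. Truth is invariant under bisimulations, and hence under generated submodels. Every formula of $\La_{PAL}$ can be effectively translated into a static formula equivalent to it over all frames. The static logic of $\F$ is decidable and has the finite model property.

\begin{definition}
For a substitution $\sigma$, let $\varphi^\sigma$ be the result of simultaneously replacing each letter $p$ in $\varphi$ by $\sigma(p)$, also inside announcements.
\begin{itemize}
\item $\varphi$ is \emph{schematically valid} over $\F$ iff $\models_\F\varphi^\sigma$ for every $\sigma$.
\item A rule $\varphi/\psi$ is \emph{admissible} over $\F$ iff $\models_\F\varphi^\sigma$ implies $\models_\F\psi^\sigma$ for every $\sigma$.
\item Given a set of letters called \emph{parameters}, $\varphi$ is \emph{unifiable} over $\F$ iff $\models_\F\varphi^\sigma$ for some $\sigma$ that fixes the parameters.
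\end{itemize}
\end{definition}
By \citet[Lemmas 9 and 10]{yamada}, we have $U_\psi\circ U_\varphi=U_{\an\varphi\psi}$, and $U_\varphi,U_\psi$ agree on all models based on $\F$ iff $\models_\F\varphi\leftrightarrow\psi$. So an equation between operators holds for all announcements iff the corresponding biconditional is schematically valid.

\section{Unconditional laws}\label{sec:unconditional}
In this section, we axiomatize schematic validity, first for public announcements and then for action models.

\subsection{The calculus}
Fix $\F$ and one of the languages $\La_{PAL}$, $\La_C$, and $\La_{RC}$.

\begin{definition}\label{def:calculus}
The calculus has the usual axiom schemata of the normal modal logic of $\F$, modus ponens, necessitation for each $\Box_i$, and the following:
\[
\begin{array}{ll}
\text{(A1)}&\an\alpha\psi\to\alpha\\
\text{(A2)}&\an\alpha\top\leftrightarrow\alpha\\
\text{(A3)}&\an\alpha\neg\chi\leftrightarrow(\alpha\land\neg\an\alpha\chi)\\
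\text{(A4)}&\an\alpha(\beta\land\chi)\leftrightarrow(\an\alpha\beta\land\an\alpha\chi)\\
\text{(A5)}&\an\alpha\Diamond_i\chi\leftrightarrow(\alpha\land\Diamond_i\an\alpha\chi)\\
\text{(A6)}&\an\alpha\an\beta\chi\leftrightarrow\an{\an\alpha\beta}\chi\\
\text{(Id)}&\an\top\psi\leftrightarrow\psi\\
\text{(Loc)}&\theta\to\bigl(\an{\alpha\land(\theta\to E\theta)}\psi\leftrightarrow\an{\alpha\land\theta\land E\theta}\psi\bigr)\\
\text{(RE)}&\text{from }\alpha\leftrightarrow\beta\text{ infer }\an\alpha\psi\leftrightarrow\an\beta\psi.
\end{array}
\]
For the formulas $\Diamond_B^*(\beta,\chi)$ that the language contains, it also has:
\[
\begin{array}{ll}
\text{(A7)}&\bigl(\an\alpha\chi\lor(\an\alpha\beta\land\Diamond_B\an\alpha\Diamond^*_B(\beta,\chi))\bigr)\to\an\alpha\Diamond_B^*(\beta,\chi)\\
\text{(Ind)}&\text{from }\bigl(\an\alpha\chi\lor(\an\alpha\beta\land\Diamond_B\theta)\bigr)\to\theta\text{ infer }\an\alpha\Diamond_B^*(\beta,\chi)\to\theta.
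\end{array}
\]
We write $\vdash\varphi$ if $\varphi$ is derivable.
\end{definition}
Apart from (Loc), these principles are standard; see \citet{hhi12}, and \citet{bms} for the induction rule. The usual reduction axiom $\an\alpha p\leftrightarrow(\alpha\land p)$ is absent because it is not schematically valid.

\begin{lemma}[Soundness]\label{lem:soundness}
If $\vdash\varphi$, then $\varphi$ is schematically valid over $\F$.
\end{lemma}
\begin{proof}
A substitution turns a derivation into a derivation, so it suffices to show that derivable formulas are valid. For (Ind), argue backwards along the witnessing path. The other cases, except (Loc), are immediate from the semantics.

For (Loc), put $X=\sem{\alpha\land(\theta\to E\theta)}_M$ and $Y=\sem{\alpha\land\theta\land E\theta}_M$. Then $Y=X\cap\sem\theta_M$, so a $\theta$-state lies in $X$ iff it lies in $Y$. Every successor of a state of $Y$ satisfies $\theta$. Hence $M\res Y$ is a generated submodel of $M\res X$, and the two models agree on $\psi$ at every state of $Y$.
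\end{proof}

The axiom (Loc) cannot be dropped. The rest of the calculus remains sound when a new agent $j$ is added, but (Loc), with $E$ still ranging over $G$, does not. To see this, take two states, only one of which satisfies $p$. Let $R_j$ be universal and all other relations be the identity, and put $\theta=p$, $\alpha=\top$, and $\psi=\Diamond_j\neg p$.

The role of (Loc) is to provide an induction principle, even when the language has no common knowledge.

\begin{lemma}[Invariants]\label{lem:invariant}
If $\vdash\theta\to(\alpha\leftrightarrow\beta)$ and $\vdash(\theta\land\alpha)\to E\theta$, then $\vdash\theta\to(\an\alpha\psi\leftrightarrow\an\beta\psi)$.
\end{lemma}
\begin{proof}
By the second assumption, $\alpha\land(\theta\to E\theta)$ is provably equivalent to $\alpha$, and $\alpha\land\theta\land E\theta$ is provably equivalent to $\alpha\land\theta$. So (Loc) and (RE) give
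\[
\vdash\theta\to(\an\alpha\psi\leftrightarrow\an{\alpha\land\theta}\psi).
\]
The assumptions imply $\vdash(\theta\land\beta)\to E\theta$, so the same holds with $\beta$ in place of $\alpha$. Since $\vdash(\alpha\land\theta)\leftrightarrow(\beta\land\theta)$, one more application of (RE) finishes the proof.
\end{proof}

\subsection{Completeness and decidability}
Fix a formula $\varphi_0$. We first pair each subformula with the announcement under which it is evaluated. Let $P$ be the least set of pairs that contains $(\top,\varphi_0)$ and satisfies the following:
\begin{itemize}
\item If $(\alpha,\an\beta\chi)\in P$, then $(\alpha,\beta)\in P$ and $(\an\alpha\beta,\chi)\in P$.
\item If $(\alpha,\psi)\in P$ and $\psi$ has any other form, then $(\alpha,\chi)\in P$ for each immediate subformula $\chi$ of $\psi$.
\end{itemize}
There is at most one pair for each occurrence of a subformula in $\varphi_0$. The first components of pairs are called \emph{contexts}. Put
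\[
\Delta=\{\top\}\cup\{\an\alpha\psi:(\alpha,\psi)\in P\},\qquad
\Sigma=\Delta\cup\{\Diamond_i\delta:\delta\in\Delta,\ i\in G\}.
\]
Every context belongs to $\Delta$. For $(\alpha,\psi)\in P$, the \emph{local axioms} of $(\alpha,\psi)$ are (A1) and, unless $\psi$ is a letter, the instance of (A2)--(A7) that treats $\an\alpha\psi$ according to the form of $\psi$. They are Boolean combinations of members of $\Sigma$.

\begin{definition}\label{def:types}
A \emph{type} is a set $x\subseteq\Sigma$ with the following properties.
\begin{itemize}
\item $\top\in x$, and $x$, read as a truth assignment to $\Sigma$, satisfies all local axioms.
\item If $\F$ is KD or KD45, then $\Diamond_i\top\in x$ for all $i$.
\item If $\F$ is S5, then $\Diamond_i\delta\in x$ for all $i$ and all $\delta\in x\cap\Delta$.
\end{itemize}
For types $x,y$, put $xR_iy$ iff $\Diamond_i\delta\in x$ for every $\delta\in y\cap\Delta$. If $\F$ is K45, KD45, or S5, require in addition that $x$ and $y$ contain the same formulas $\Diamond_i\delta$ with $\delta\in\Delta$.
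\end{definition}

\begin{definition}
A set $W$ of types is \emph{coherent} if the following hold for every $x\in W$, with all successors and paths taken in $W$.
\begin{itemize}
\item[(C1)] If $\delta\in\Delta$ and $\Diamond_i\delta\in x$, then some $R_i$-successor of $x$ contains $\delta$.
\item[(C2)] If $(\alpha,\Diamond_B^*(\beta,\chi))\in P$ and $\an\alpha\Diamond_B^*(\beta,\chi)\in x$, then there is a $B$-path $x=x_0,\dots,x_k$ with $\an\alpha\beta\in x_j$ for $j<k$ and $\an\alpha\chi\in x_k$.
\item[(C3)] If $(\alpha,p),(\beta,p)\in P$ and $x$ contains exactly one of $\an\alpha p$ and $\an\beta p$, then there is a $G$-path $x=x_0,\dots,x_k$ such that $x_j$ contains both $\alpha$ and $\beta$ for $j<k$, and $x_k$ contains exactly one of them.
\end{itemize}
\end{definition}
Condition (C3) allows a letter to have different values after two announcements only if the difference between the announcements can be reached from the current state.

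\begin{lemma}\label{lem:canonical}
The set $W^c=\{\Gamma\cap\Sigma:\Gamma\text{ is maximal consistent}\}$ is a coherent set of types.
\end{lemma}
\begin{proof}
The members of $W^c$ are types by the axioms. If $\Gamma'$ is an $i$-successor of $\Gamma$ in the canonical model, then
\begin{equation}\label{eq:projection}
(\Gamma\cap\Sigma)\,R_i\,(\Gamma'\cap\Sigma).
\end{equation}
Here the additional requirement in Definition~\ref{def:types} follows from the modal axioms 4 and 5. The usual existence lemma for canonical models now gives (C1).

For $X\subseteq W^c$, let $\theta_X$ be a Boolean combination of members of $\Sigma$ such that $\theta_X\in\Gamma$ iff $\Gamma\cap\Sigma\in X$. Recall that a formula is derivable iff it belongs to every maximal consistent set.

\emph{(C2).} Let $X$ be the set of types in $W^c$ from which a path as in (C2) starts. By \eqref{eq:projection}, the premise of (Ind) with $\theta=\theta_X$ belongs to every maximal consistent set. Hence $\vdash\an\alpha\Diamond_B^*(\beta,\chi)\to\theta_X$, as required.

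\emph{(C3).} Let $X$ be the set of types in $W^c$ from which \emph{no} path as in (C3) starts. Considering paths with $k=0$ gives $\vdash\theta_X\to(\alpha\leftrightarrow\beta)$. If $x\in X$ contains $\alpha$, then it contains $\beta$ too. All its successors then lie in $X$, since a path from a successor could be prefixed by $x$. By \eqref{eq:projection}, $\vdash(\theta_X\land\alpha)\to E\theta_X$. Lemma~\ref{lem:invariant} yields $\vdash\theta_X\to(\an\alpha p\leftrightarrow\an\beta p)$. So a type containing exactly one of these two formulas lies outside $X$.
\end{proof}

\begin{lemma}[Realization]\label{lem:realization}
If some member of a coherent set contains $\an\top\varphi_0$, then $\varphi_0^\sigma$ is satisfiable over $\F$ for some substitution $\sigma$ of static formulas.
\end{lemma}
\begin{proof}
Let $W$ be the coherent set. Choose distinct letters $n_x$ for $x\in W$. Let $M$ be the model on $W$ with the relations $R_i$ in which $n_x$ is true exactly at $x$ and all other letters are false. Its frame belongs to $\F$. Indeed, Definition~\ref{def:types} directly gives transitivity, Euclideanness, and reflexivity where they are required, and seriality follows from (C1) with $\delta=\top$. For a context $\alpha$, put $M_\alpha=M\res\{x\in W:\alpha\in x\}$.

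\emph{The substitution.} Fix a letter $p$. Consider the pointed models $(M_\alpha,x)$ with $(\alpha,p)\in P$. Call such a pointed model \emph{positive} if $\an\alpha p\in x$, and \emph{negative} otherwise. We claim that every positive $(M_\alpha,x)$ is distinguished from every negative $(M_\beta,y)$ by a static formula.

If $x\ne y$, use $n_x$. If $x=y$, take a path $x_0R_{i_1}x_1\cdots R_{i_k}x_k$ given by (C3). We have $k\geq1$, since $x$ contains both $\alpha$ and $\beta$. One of $M_\alpha,M_\beta$ contains the whole path, and the other omits $x_k$. So $\Diamond_{i_1}\cdots\Diamond_{i_k}n_{x_k}$ is true at $x$ in exactly one of them. This proves the claim.

There are only finitely many of these pointed models. Hence some Boolean combination of the distinguishing formulas is true at all positive ones and false at all negative ones. Let $\sigma(p)$ be such a formula.

\emph{Truth.} We show by induction on $\psi$ that, for all $(\alpha,\psi)\in P$,
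\begin{equation}\label{eq:truth}
\sem{\psi^\sigma}_{M_\alpha}=\{x\in W:\an\alpha\psi\in x\}.
\end{equation}
By (A1), the right side is contained in the domain of $M_\alpha$. For letters, \eqref{eq:truth} holds by the choice of $\sigma$. For $\top$, negation, and conjunction, use (A2)--(A4).

Let $\psi=\Diamond_i\chi$ and $\alpha\in x$. By (A5), $\an\alpha\psi\in x$ iff $\Diamond_i\an\alpha\chi\in x$. By (C1) and the definition of $R_i$, this holds iff some $R_i$-successor of $x$ contains $\an\alpha\chi$. By induction, this says that $M_\alpha,x\models\Diamond_i\chi^\sigma$.

Let $\psi=\Diamond_B^*(\beta,\chi)$. By induction, the paths in (C2) are exactly the paths that witness $\psi^\sigma$ in $M_\alpha$. This gives the inclusion from right to left. Conversely, going backwards along such a path, (A7) and the definition of $R_i$ show that each of its types contains $\an\alpha\psi$.

Let $\psi=\an\beta\chi$. The induction hypothesis for $(\alpha,\beta)$ gives $U_{\beta^\sigma}(M_\alpha)=M_{\an\alpha\beta}$. The hypothesis for $(\an\alpha\beta,\chi)$ then identifies the left side of \eqref{eq:truth} with $\{x\in W:\an{\an\alpha\beta}\chi\in x\}$. This equals the right side by (A6).

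Since $M_\top=M$, the lemma follows from \eqref{eq:truth} for the pair $(\top,\varphi_0)$.
\end{proof}

\begin{theorem}[Axiomatization]\label{thm:axiomatization}
Let $G$ be finite and nonempty, and let $\F$ be K, KD, K45, KD45, or S5. In each of $\La_{PAL}$, $\La_C$, and $\La_{RC}$, the following are equivalent:
\begin{enumerate}
\item $\vdash\varphi$.
\item $\varphi$ is schematically valid over $\F$.
\item $\models_\F\varphi^\sigma$ for every substitution $\sigma$ of static formulas.
\item For $\varphi_0=\neg\varphi$, no member of a coherent set contains $\an\top\varphi_0$.
\end{enumerate}
These conditions are decidable in exponential time.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:soundness} gives $(1)\Rightarrow(2)$, the implication $(2)\Rightarrow(3)$ is trivial, and Lemma~\ref{lem:realization} gives $(3)\Rightarrow(4)$. If (1) fails, some maximal consistent set contains $\neg\varphi$, and hence $\an\top\neg\varphi$ by (Id). Then (4) fails by Lemma~\ref{lem:canonical}.

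To decide (4), start with the set of all types, of which there are $2^{O(|G|\cdot|\varphi|)}$. Repeatedly delete a type that violates one of (C1)--(C3) in the current set. These conditions only require the existence of successors and paths, so no member of a coherent set is ever deleted. The process therefore ends with the largest coherent set. Each test is a graph reachability problem, so the total time is exponential.
\end{proof}

With common knowledge and at least two agents, the problem is EXPTIME-complete over K, KD45, and S5. Indeed, for formulas without announcements, schematic validity is just validity, which is EXPTIME-hard in these cases \citep{hm}.

\subsection{Action models}
The same method applies to the more general updates of \citet{bms}. An \emph{action model} $A$ is a finite nonempty set of events, with relations $\to_i$ for $i\in G$ and a formula $\mathrm{pre}(e)$ for each event $e$. The model $M\otimes A$ has as states the pairs $(w,e)$ with $M,w\models\mathrm{pre}(e)$. Its relations are defined componentwise, and $(w,e)$ has the valuation of $w$.

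The language $\La_{AM}$ extends $\La$ by formulas $\an{A,e}\psi$. Such a formula is true at $w$ iff $(w,e)$ is a state of $M\otimes A$ that satisfies $\psi$. Substitutions also act on preconditions. The composite $A;A'$ has events $(e,f)$, componentwise relations, and preconditions $\an{A,e}\mathrm{pre}(f)$. Let $I$ have a single event $*$, with precondition $\top$ and all loops.

The calculus for $\La_{AM}$ has the same modal basis as before. It has (A1)--(A4), with $\an{A,e}$ in place of $\an\alpha$ and $\mathrm{pre}(e)$ in place of the remaining occurrences of $\alpha$. Its other axioms are
\begin{gather*}
\an{A,e}\Diamond_i\chi\leftrightarrow\Bigl(\mathrm{pre}(e)\land\bigvee_{e\to_ie'}\Diamond_i\an{A,e'}\chi\Bigr),\\
\an{A,e}\an{A',f}\chi\leftrightarrow\an{A;A',(e,f)}\chi,\qquad\an{I,*}\psi\leftrightarrow\psi.
\end{gather*}
Finally, it has the following rule (Bis), for formulas $\theta_{ef}$ indexed by the events $e$ of $A$ and $f$ of $A'$. From all the formulas
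\begin{align*}
&\theta_{ef}\to(\mathrm{pre}(e)\land\mathrm{pre}(f)),\\
&\theta_{ef}\to\Box_i\Bigl(\mathrm{pre}(e')\to\textstyle\bigvee_{f\to_if'}\theta_{e'f'}\Bigr)&&(e\to_ie'),\\
&\theta_{ef}\to\Box_i\Bigl(\mathrm{pre}(f')\to\textstyle\bigvee_{e\to_ie'}\theta_{e'f'}\Bigr)&&(f\to_if'),
\end{align*}
infer any of the formulas $\theta_{ef}\to(\an{A,e}\psi\leftrightarrow\an{A',f}\psi)$. The premises are a form of the action emulation of \citet{ers}.

\begin{theorem}[Action models]\label{thm:actions}
Let $G$ and $\F$ be as in Theorem~\ref{thm:axiomatization}. A formula of $\La_{AM}$ is schematically valid over $\F$ iff it is derivable in this calculus, and this property is decidable.
\end{theorem}
\begin{proof}
If the premises of (Bis) hold throughout $M$, then the pairs $((w,e),(w,f))$ with $M,w\models\theta_{ef}$ form a bisimulation between $M\otimes A$ and $M\otimes A'$. So (Bis) preserves validity, and soundness follows as in Lemma~\ref{lem:soundness}.

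For completeness, contexts are now action models. Generate $P$ from $(I,\varphi_0)$ as before, except that $(A,\an{A',f}\chi)$ yields $(A;A',\chi)$ and the pairs $(A,\mathrm{pre}(g))$ for all events $g$ of $A'$. Let $\Delta$ consist of $\top$ and all $\an{A,e}\psi$ with $(A,\psi)\in P$ and $e$ an event of $A$. It contains the preconditions of all contexts. Define $\Sigma$, types, and $R_i$ as before, using the new axioms.

Given a set $W$ of types, let $M_A$ have the states $(x,e)$ with $x\in W$ and $\mathrm{pre}(e)\in x$. Its relations are componentwise, and $n_x$ is the only letter true at $(x,e)$. Call $W$ coherent if it satisfies (C1) and the following condition:
\begin{itemize}
\item[(C3$'$)] If $(A,p),(A',p)\in P$ and the pointed models $(M_A,(x,e))$ and $(M_{A'},(x,f))$ are bisimilar, then $\an{A,e}p\in x$ iff $\an{A',f}p\in x$.
\end{itemize}

The set $W^c$ satisfies (C1) as before. For (C3$'$), let $\theta_{ef}$ be $\theta_X$, where $X$ is the set of $x$ for which the two pointed models exist and are bisimilar. Bisimilar states have the same first component because of the letters $n_x$. Hence \eqref{eq:projection} and the forth and back conditions put all premises of (Bis) into every maximal consistent set. The conclusion of (Bis) gives (C3$'$).

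Now let $W$ be any coherent set. By (C3$'$), no pointed model that is positive for $p$ is bisimilar to a negative one. Non-bisimilar finite pointed models are distinguished by a static formula, so we can choose $\sigma(p)$ as in Lemma~\ref{lem:realization}. The same induction shows that
\[
M_A,(x,e)\models\psi^\sigma\iff\an{A,e}\psi\in x
\]
for $(A,\psi)\in P$ and all states $(x,e)$ of $M_A$. In the step for $\an{A',f}\chi$, the induction hypothesis for the preconditions of $A'$ shows that $((x,e),g)\mapsto(x,(e,g))$ is an isomorphism from $M_A\otimes(A')^\sigma$ onto $M_{A;A'}$. One then applies the hypothesis for $(A;A',\chi)$ and the composition axiom.

The frame of $M_I$ belongs to $\F$, so the four conditions of Theorem~\ref{thm:axiomatization} are again equivalent, with $\an{I,*}$ in place of $\an\top$. The last condition can be decided by inspecting the finitely many sets of types.
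\end{proof}

This covers believed public announcement logic (BPAL), where announcing $\alpha$ deletes the arrows into $\neg\alpha$-states. Up to bisimulation, that update is given by the event $e$ of the action model with $\mathrm{pre}(e)=\top$, $\mathrm{pre}(f)=\alpha$, and arrows $e\to_if$ and $f\to_if$ for all $i$. Hence schematic validity in BPAL is decidable as well.

\section{Conditional laws}\label{sec:conditional}
In this section, $\F$ is K, K45, or S5, and all formulas belong to $\La_{PAL}$. Let $\Ann_\F$ be the monoid of the operators $U_\varphi$ on models based on $\F$. Its identity is $U_\top$, and we write products in temporal order:
\[
U_\varphi\cdot U_\psi:=U_\psi\circ U_\varphi=U_{\an\varphi\psi}.
\]
Equality in $\Ann_\F$ is decidable. A \emph{conditional law} is an implication
\[
(u_1=v_1\land\dots\land u_m=v_m)\Rightarrow u=v
\]
between equations of words in variables that holds for all values of the variables in $\Ann_\F$.

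Over K and S5, two finite sequences of static announcements define the same update in BPAL iff they do so in PAL \citep[Lemmas 9 and 10, and the proof of Proposition 21]{yamada}. Over these two classes, the conditional laws and the solvable systems of equations are therefore the same for both semantics.

\subsection{Representation}
Recall that a monoid is $\mathcal R$-trivial if it satisfies $xyz=x\Rightarrow xy=x$.

\begin{theorem}[Representation]\label{thm:representation}
Let $\F$ be K, K45, or S5. A finite monoid embeds into $\Ann_\F$ iff it is $\mathcal R$-trivial.
\end{theorem}
\begin{proof}
On every model, the domain left by $xy$ lies between those left by $xyz$ and by $x$. So $\Ann_\F$ and all its submonoids are $\mathcal R$-trivial.

Conversely, let $S$ be a finite $\mathcal R$-trivial monoid. The relation $s'\in sS$ is then a partial order. We can therefore list $S$ as $s_0=1,s_1,\dots,s_n$ so that $s_jt=s_k$ implies $k\geq j$. Write $j\cdot t=k$ when $s_jt=s_k$. The idea is to represent $s_j$ by a model in which the first $j$ of $n$ levels have been deleted.

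\emph{The formulas.} Fix an agent, and write $\Diamond,\Box$ for that agent's modalities. Choose satisfiable, pairwise incompatible propositional formulas $\lambda_1,\dots,\lambda_n$. A state has \emph{level} $k$ if it satisfies $\lambda_k$. For $0\leq j<k\leq n$, define recursively
\[
\gamma_{k,j}:=\lambda_k\land\bigwedge_{1\leq l\leq j}\Box\neg\lambda_l\land\bigwedge_{j<l<k}\bigl(\Diamond\lambda_l\land\Box(\lambda_l\to\gamma_{l,j})\bigr),
\qquad\gamma_k:=\bigvee_{j<k}\gamma_{k,j}.
\]
A state of level $k$ is \emph{regular} if it satisfies some $\gamma_{k,j}$. The number $j$ is then unique, and we call it the \emph{position} of the state. For $t\in S$, put $\varphi_t^0:=\top$ and
\[
\varphi^k_t:=(\neg\lambda_k\land\varphi_t^{k-1})\ \lor\bigvee_{j\,:\,j\cdot t<k}\gamma_{k,j}\ \lor\ \bigl(\lambda_k\land\neg\an{\varphi_t^{k-1}}\gamma_k\bigr).
\]
Write $U^k_t$ for the operator of $\varphi^k_t$. It deletes only states of levels $1,\dots,k$, and at a state of level $l\leq k$ the formula $\varphi^k_t$ agrees with $\varphi^l_t$. Induction on $l$ also gives:
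\begin{itemize}
\item[($*$)] At a state $w$ of level $l$, the truth values of $\gamma_{l,j}$ and $\varphi^l_t$ depend only on the submodel formed by $w$ and the states of level below $l$.
\end{itemize}

\emph{Their effect.} Let $M$ be any model, and let $w$ have level $k$. We claim:
\begin{itemize}
\item[(a)] If $w$ has position $j$ in $M$, then it has position $\min(j\cdot t,k-1)$ in $U_t^{k-1}(M)$.
\item[(b)] If $w$ has position $j$ in $M$, then it survives $U^k_t$ iff $j\cdot t<k$.
\item[(c)] If $w$ is irregular in $M$, then it survives $U^k_t$ iff it is still irregular in $U_t^{k-1}(M)$.
\end{itemize}
Statement (c) is immediate from the definition, and (b) follows from (a). We prove (a) by induction on $k$. The successors of $w$ of level below $k$ have exactly the levels $l$ with $j<l<k$, and all have position $j$. By the induction hypothesis and ($*$), such a successor survives $U_t^{k-1}$ iff $j\cdot t<l$, and it then has position $j\cdot t$. Since $j\cdot t\geq j$, the levels that remain are exactly those with $j\cdot t<l<k$. This proves (a).

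\emph{The equations.} We show by induction on $k$ that $U^k_1$ is the identity and that $U^k_s\cdot U^k_t=U^k_{st}$, on all models. The case $k=0$ is trivial. For the step, the induction hypothesis and ($*$) take care of all states except those of level $k$. Let $w$ be such a state. It survives $U_1^k$ by (b) and (c). By ($*$), it survives $U^k_s\cdot U^k_t$ iff it survives $U_s^k$ in $M$ and survives $U^k_t$ in $U_s^{k-1}(M)$.

Suppose that $w$ has position $j$. By (a) and (b), it survives both steps iff $j\cdot s<k$ and $j\cdot st<k$. Since $j\cdot s\leq j\cdot st$, this is the condition for surviving $U^k_{st}$.

Suppose that $w$ is irregular. By (c) and the induction hypothesis, it survives both steps iff it is irregular in both $U_s^{k-1}(M)$ and $U_{st}^{k-1}(M)$. By (a), regularity in the first model implies regularity in the second. So the condition is just irregularity in $U_{st}^{k-1}(M)$, which is again the condition for surviving $U^k_{st}$.

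Thus $t\mapsto U^n_t$ is a homomorphism into $\Ann_\F$. To see that it is injective, take the S5 model with one state of each level and universal relations. Every state has position $0$. Since $0\cdot s_j=j$, the operator $U^n_{s_j}$ leaves exactly the levels above $j$.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $\F$ be K, K45, or S5. A universal first-order sentence in the language of monoids holds in $\Ann_\F$ iff it holds in every finite $\mathcal R$-trivial monoid. In particular, the conditional laws are the same for these three classes and for every finite number of agents.
\end{corollary}
\begin{proof}
Universal sentences pass to submonoids, so one direction follows from Theorem~\ref{thm:representation}. For the other, suppose that some operators falsify the quantifier-free part of the sentence. For each equation in it that they falsify, the finite model property gives a finite model based on $\F$ on which the two sides differ. Let $M$, with domain $W$, be the disjoint union of these models.

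Send each operator $U$ to the map that takes $X\subseteq W$ to the domain of $U(M\res X)$. This is a homomorphism into the monoid of maps $f$ on the power set of $W$ with $f(X)\subseteq X$, composed in temporal order. That monoid is finite and $\mathcal R$-trivial. The homomorphism preserves the truth value of each equation in question, so the sentence fails there.
\end{proof}

For example, $yxz=x\Rightarrow yx=x$ is a conditional law. In a finite $\mathcal R$-trivial monoid we have $y^{m+1}=y^m$ for large $m$, and the premise gives $x=y^mxz^m$.

\subsection{Undecidability}
A \emph{machine} will be a deterministic two-counter machine. It has finitely many transitions $\tau=(q,o,q')$, where $o$ is $\mathrm{inc}_c$, $\mathrm{dec}_c$, or $\mathrm{zero}_c$ for a counter $c\in\{1,2\}$. A decrement is enabled only when the counter is positive, and a zero test only when it is zero. At most one transition is enabled in each configuration. The run starts at $(q_0,0,0)$, and no transition leaves the two distinguished states $q_+$ and $q_-$.

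Let $H_+$ and $H_-$ be the sets of machines whose runs reach $q_+$ and $q_-$, respectively. Since machines simulate Turing machines \citep{minsky}, these sets are effectively inseparable. Consequently, every recursively enumerable set that contains one of them and is disjoint from the other is creative, and hence $\Sigma_1^0$-complete \citep[Chapters 7 and 11]{rogers}.

\begin{theorem}[Conditional laws]\label{thm:conditional}
Let $\F$ be K, K45, or S5, with any finite nonempty set of agents. The set of conditional laws of $\Ann_\F$ and the set of admissible rules of PAL over $\F$ are both $\Pi^0_1$-complete. In particular, neither is recursively enumerable.
\end{theorem}
\begin{proof}
Both sets are $\Pi^0_1$, since a failure is witnessed by finitely many formulas and validity is decidable. Translate a word $p_1\cdots p_k$ into $\an{p_1}\cdots\an{p_k}\top$ and an equation into a biconditional. An implication between equations is then a conditional law iff the resulting rule is admissible. So it suffices to prove hardness for conditional laws.

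Given a machine, take as variables its states, four symbols $\ell,a,b,r$, and a symbol $h_\tau$ for each transition. Represent the configuration $(q,m,n)$ by the word $\ell a^mqb^nr$. The symbols $h_\tau$ record the history of the run, as in \citet{bennett}. For each $\tau=(q,o,q')$, take the premise corresponding to $o$:
\[
\begin{array}{lll}
\mathrm{inc}_1\colon\ q=aq'h_\tau,\quad&\mathrm{dec}_1\colon\ aq=q'h_\tau,\quad&\mathrm{zero}_1\colon\ \ell q=\ell q'h_\tau,\\
\mathrm{inc}_2\colon\ q=q'bh_\tau,&\mathrm{dec}_2\colon\ qb=q'h_\tau,&\mathrm{zero}_2\colon\ qr=q'rh_\tau.
\end{array}
\]
Add the premises $h_\tau b=bh_\tau$ and $h_\tau r=rh_\tau$ for all $\tau$, and $yq_+=q_+$ and $q_+y=q_+$ for all variables $y$. The conclusion is $u=q_+$, where $u=\ell q_0r$.

Let the run have configurations $c_0,c_1,\dots$ and transitions $\tau_1,\tau_2,\dots$. By induction on $t$, the premises imply $u=c_th_{\tau_t}\cdots h_{\tau_1}$. So if the machine is in $H_+$, the implication holds in every monoid.

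Suppose that the machine is in $H_-$, and let $S$ be the monoid presented by the premises. We claim that every word equal to $u$ in $S$ is, for some $t$, an interleaving of $c_t$ with $h_{\tau_t}\cdots h_{\tau_1}$ in which all history symbols lie to the right of the state symbol. This is true of $u$. The commutation premises preserve this form, and the absorption premises never apply because $q_+$ does not occur. If the left side of the premise for $\tau$ occurs in such a word, then $\tau$ is enabled at $c_t$. So $\tau=\tau_{t+1}$, and the replacement gives the form for $t+1$. If the right side occurs, its $h_\tau$ is the leftmost history symbol. So $t\geq1$ and $\tau=\tau_t$, and the replacement gives the form for $t-1$. This proves the claim.

Since the run is finite, only finitely many words equal $u$ in $S$. The ideal $J=\{s\in S:u\notin SsS\}$ therefore has finite complement. It contains $q_+$ but not $u$. Collapsing $J$ to a zero gives a finite monoid $S/J$ in which the premises hold and the conclusion fails.

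This monoid is $\mathcal R$-trivial. Suppose that $xyz=x$ in $S/J$. If $x=0$, then $xy=x$. Otherwise the equation holds in $S$, and $u=sxs'$ for some $s,s'$. Then $u=sx(yz)^ks'$ for all $k$. By finiteness, $y$ and $z$ are represented by the empty word, so again $xy=x$. By Theorem~\ref{thm:representation}, the implication fails in $\Ann_\F$.

The machines whose implication fails in $\Ann_\F$ thus form a recursively enumerable set that contains $H_-$ and is disjoint from $H_+$. This set is $\Sigma^0_1$-complete, which proves the theorem.
\end{proof}

This theorem does not transfer to the static logics, although they have the same expressive power as PAL. The translation of PAL into $\La$ does not commute with substitution.

We finally ask whether announcements with prescribed algebraic behavior exist. A \emph{system of equations} is a finite set of equations between words in unknowns and constants. The constants are elements of $\Ann_\F$, given by formulas.

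\begin{theorem}[Equations]\label{thm:equations}
Let $\F$ be K, or let $\F$ be K45 or S5 with $|G|\geq2$. Then solvability of systems of equations in $\Ann_\F$ and unifiability with parameters in PAL over $\F$ are both $\Sigma^0_1$-complete. Over K45 and S5 with $|G|=1$, both problems are decidable.
\end{theorem}
\begin{proof}
Both problems are $\Sigma^0_1$. The translation in the preceding proof reduces the first to the second, with the letters of the constants as parameters.

\emph{The decidable cases.} A unifier remains a unifier if, in its values, we replace by $\bot$ all letters other than the parameters occurring in the input. Indeed, this amounts to evaluating in models where those letters are false everywhere. Over single-agent K45 and S5, every formula is equivalent to one of modal depth at most one in the same letters. So only finitely many candidates need to be tested.

\emph{Counters.} We turn to the other cases. If $G=\{i\}$, put $D\chi:=\Diamond_i\chi$. Otherwise choose distinct agents $i,j$ and a letter $e$, and, following \citet[Theorem 24(4)]{yamada}, put
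\[
D\chi:=(e\land\Diamond_i(\neg e\land\chi))\lor(\neg e\land\Diamond_j(e\land\chi)).
\]
In both cases $D$ is the diamond of a relation, whose pairs we call \emph{steps}. The steps of a submodel are the original steps between its states.

Choose satisfiable, pairwise incompatible propositional formulas $\rho,a_1,a_2$ not containing $e$. Call the $\rho$-states \emph{roots}. The \emph{value} of a root is the pair $(m_1,m_2)$, where $m_c\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of the step sequences that start at the root and enter only $a_c$-states. The condition $m_c\geq k$ is expressed by $N_c^k$, where $N_c^0:=\top$ and $N_c^{k+1}:=D(a_c\land N_c^k)$. Hence, for each finite $Y\subseteq\mathbb N^2$, some static formula $\nu_Y$ defines the roots with value in $Y$. Put
\[
d_c:=a_c\to Da_c,\qquad\pi_c:=\rho\to Da_c,\qquad\zeta_c:=\rho\to\neg Da_c.
\]
On every model, announcing $d_c$ keeps all roots and lowers $m_c$ by one, except that $0$ and $\infty$ stay fixed. It leaves the other coordinate unchanged. Announcing $\pi_c$ deletes just the roots with $m_c=0$, and announcing $\zeta_c$ deletes just those with $m_c>0$. Deleting roots does not change the values of the remaining roots.

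\emph{The system.} Given a machine, take an unknown $x_q$ for each state, an unknown $z_\tau$ for each transition, and an unknown $z_0$. We write formulas for their operators. The system consists of
\[
\zeta_1\cdot\zeta_2\cdot\rho=x_{q_0}\cdot z_0,\qquad x_{q_-}\cdot\rho=\bot,
\]
and one equation for each $\tau=(q,o,q')$:
\[
\begin{array}{lrcl}
\mathrm{inc}_c\colon&\pi_c\cdot d_c\cdot x_q\cdot\rho&=&x_{q'}\cdot z_\tau,\\
\mathrm{dec}_c\colon&\pi_c\cdot x_q\cdot\rho&=&\pi_c\cdot d_c\cdot x_{q'}\cdot z_\tau,\\
\mathrm{zero}_c\colon&\zeta_c\cdot x_q\cdot\rho&=&x_{q'}\cdot z_\tau.
\end{array}
\]

Suppose that the machine is in $H_+$. Let $Y_q$ be the finite set of counter values with which the run visits $q$. Let $Y_\tau\subseteq Y_{q'}$ be the set of counter values immediately after the uses of $\tau$. Put
\[
x_q:=\neg\rho\lor\nu_{Y_q},\qquad z_\tau:=\nu_{Y_\tau},\qquad z_0:=\nu_{\{(0,0)\}}.
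\]
On any model, both sides of the first equation leave exactly the roots of value $(0,0)$. The second equation holds because $Y_{q_-}=\varnothing$. For an increment or a zero test, both sides leave exactly the roots whose initial value lies in $Y_\tau$. For a decrement, both sides leave exactly the roots whose initial value lies in $Y_q$ and has $m_c>0$. Here we use that the run takes $\tau$ whenever $\tau$ is enabled. So the system is solvable.

Conversely, suppose that the system has a solution. Take a tree consisting of one root and two infinite branches, labelled $a_1$ and $a_2$. We make it a model $T$ based on $\F$ in which the steps lead from parents to children. For one agent over K, use the child relation. Otherwise, let $e$ hold exactly at even depths. Each node of even depth forms an $R_i$-class with its children, and each node of odd depth forms an $R_j$-class with its child. All remaining classes, including those of other agents, are singletons.

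Let $T_{m,n}$ be the submodel of $T$ whose branches have lengths $m$ and $n$. Announcing $d_1$ turns $T_{m+1,n}$ into $T_{m,n}$, and similarly for $d_2$. Call a configuration $(q,m,n)$ \emph{marked} if $x_q$ keeps the root of $T_{m,n}$. The first equation, evaluated on $T_{0,0}$, shows that $(q_0,0,0)$ is marked.

Suppose that $\tau$ leads from a marked configuration $(q,m,n)$ to $(q',m',n')$. Evaluate the equation for $\tau$ on $T_{m',n'}$ if $\tau$ is an increment, and on $T_{m,n}$ otherwise. The left side applies $x_q$ to $T_{m,n}$ and keeps the root. The right side applies $x_{q'}$ to $T_{m',n'}$, so $(q',m',n')$ is marked. Hence every configuration of the run is marked. By the second equation, no configuration with state $q_-$ is marked. So the machine is not in $H_-$.

The machines with solvable systems thus form a recursively enumerable set that contains $H_+$ and is disjoint from $H_-$. This set is $\Sigma^0_1$-complete.
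\end{proof}

\section{Conclusion}\label{sec:conclusion}
For finitely many agents and the five frame classes considered, the unconditional laws of public announcements are decidable and follow from standard principles together with one locality axiom. Over K, K45, and S5, the conditional laws of composition are those of finite $\mathcal R$-trivial monoids, and they cannot be effectively axiomatized.

Several questions remain. We have not determined the exact complexity of schematic validity without common knowledge. We also do not know whether the rule (Bis) can be replaced by axioms and replacement of equivalents, as (Loc) achieves for public announcements. Finally, Theorem~\ref{thm:equations} uses many equations and unknowns. It leaves open the decidability of particular equations such as $x\cdot x=U_\varphi$, which asks whether an announcement can be split into two identical steps.

\end{document}
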